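\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}

\title{Submodular Rank: Optimal Approximation Exponents\\ in the Value Oracle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set function on $n$ elements has submodular rank at most $r$ if it is a sum of $r$ functions, each submodular for some orientation of the cube. Sonthalia, Seigal and Mont\'ufar introduced this notion and gave optimization guarantees for a restricted version, the elementary rank. We determine what the rank itself guarantees, for every fixed $r\ge1$. For maximizing a non-negative monotone function of rank at most $r$ under a cardinality or matroid constraint, the best approximation ratio with polynomially many value queries is $n^{-(2^r-1)/2}$, up to logarithmic factors. A constant ratio needs $2^{\Omega(n)}$ queries already at rank one. For each cardinality bound and each query budget above a fixed polynomial, we find the best ratio up to one logarithmic factor, and up to a constant for algorithms that query only feasible sets. These algorithms do not use the orientations, while the lower bounds hold even when the decomposition is given. We also treat the minimization of $f/g$ for normalized, positive, monotone functions, where $f$ is submodular and $g$ has rank at most $r$ with known orientations. There the best factor with polynomially many queries is $n^{h/(h+1)}$, with $h=2^{r-1}$, up to logarithmic factors.
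\end{abstract}

\section{Introduction}

Many guarantees in set function optimization rest on submodularity. A monotone submodular function can be maximized to within $1-e^{-1}$ under a cardinality constraint \cite{NWF} or a matroid constraint \cite{CCPV}. For other functions, one looks for a measure of the distance from submodularity that controls the loss. Examples are the submodularity ratio and curvature \cite{DK,Bian,BB} and the supermodular degree \cite{FI,FeI}.

Sonthalia, Seigal and Mont\'ufar \cite{SSM} proposed a measure of a different kind. Reversing some coordinates of $\{0,1\}^n$ gives a new lattice order, and hence a new cone of submodular functions. The \emph{submodular rank} of $f$ is the least number of functions from such cones that sum to $f$. They showed that it never exceeds $\lceil\log_2n\rceil+1$. Their algorithms use the \emph{elementary} submodular rank, in which one summand is submodular and each other summand reverses a single coordinate. A function has elementary rank at most $r+1$ exactly when there are $r$ coordinates such that every way of fixing them leaves a submodular function. Their algorithm \textsc{r-Split} enumerates these pieces, and so keeps the ratio $1-e^{-1}$ at an extra cost of $O(2^rn^r)$. They also prove a lower bound of $2^r$ queries for deterministic algorithms.

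The elementary rank can be linear in $n$ when the rank is one. It is therefore natural to ask how much of this theory survives when the elementary rank is replaced by the rank. We answer this for the two problems studied in \cite{SSM}: constrained maximization, and minimization of a ratio, for which we take a submodular numerator. Throughout, $r\geq 1$ is fixed, $q=2^r$ and $h=2^{r-1}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $r$.

\paragraph{Main contributions}
\begin{itemize}
\item We maximize non-negative monotone functions of rank at most $r$ with ratio $\Omega(n^{-(q-1)/2})$ in polynomial time, under any matroid constraint (Theorem~\ref{thm:matroid}). We show that the exponent is optimal for polynomially many queries, even under a cardinality constraint and with the decomposition given (Corollary~\ref{cor:main}). The optimal exponents for $r=1,2,3$ are $1/2$, $3/2$, $7/2$.
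\item For a cardinality bound $k\ge q$ and a budget of $Q\ge n^{2q}$ queries, we identify a number $p=p(n,k,Q)$ such that the best ratio is $p^{q-1}$ up to a factor $O(\log(2/p))$ (Theorems~\ref{thm:card} and~\ref{thm:lower}). The gap is constant if $k\le n^{1/2-\eta}$ for a fixed $\eta>0$, or if only feasible sets are queried.
\item We minimize $f/g$ within a factor $O(n^{h/(h+1)}\log n)$ in polynomial time, when $f$ and $g$ are normalized, positive and monotone, $f$ is submodular, and $g$ has rank at most $r$ with known orientations (Theorem~\ref{thm:ratio}). With $Q$ queries the factor is $\Omega((n/\log Q)^{h/(h+1)})$ (Theorem~\ref{thm:ratiolower}). Thus rank one has the same exponent as a submodular denominator, and each further unit of rank raises it.
\end{itemize}
Our lower bounds are unconditional, but they concern value oracles and not explicitly represented functions. They use the planting method of \cite{GHIM,SF}. The new ingredient is a way to hide a \emph{product} of $q$ planted sets inside a function of rank $r$ (Proposition~\ref{prop:product}).

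\section{Submodular Rank}

We recall the definitions and restate them in terms of blocks of elements. Let $V$ have $n$ elements. A function $f\colon2^V\to\mathbb R$ is \emph{monotone} if $f(S)\le f(T)$ for $S\subseteq T$, \emph{normalized} if $f(\emptyset)=0$, and \emph{positive} if $f(S)>0$ for $S\ne\emptyset$. We write $\Delta(X|S)=f(S\cup X)-f(S)$, and omit braces for singletons. For distinct $x,y\notin S$, let
\[
\Delta_{xy}f(S)=\Delta(x|S\cup\{y\})-\Delta(x|S).
\]
An inequality for $\Delta_{xy}f$ is meant to hold at all such $S$.

\begin{defn}[Submodular rank \cite{SSM}]
Given a \emph{sign vector} $\tau\in\{\pm1\}^V$, a function $f$ is \emph{$\tau$-submodular} if $\tau_x\tau_y\Delta_{xy}f\le0$ for all $x\neq y$. The \emph{submodular rank} of $f$ is the least $r$ such that $f=f_1+\dots+f_r$, where $f_t$ is $\tau^t$-submodular for some sign vector $\tau^t$.
\end{defn}

The summands need not be monotone or non-negative. The sign vectors partition $V$ into $q=2^r$ \emph{blocks}
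\[
V_v=\{x\in V:(\tau^1_x,\dots,\tau^r_x)=v\},\qquad v\in\{\pm1\}^r,
\]
some of which may be empty. We call $V_v$ and $V_{-v}$ \emph{opposite}. There are $h=2^{r-1}$ pairs of opposite blocks. The next statement is the description of Minkowski sums of supermodular cones from \cite{SSM}. We include a proof because we need the form of the summands.

\begin{prop}[Blocks]\label{prop:blocks}
A function $f$ is a sum of $\tau^t$-submodular functions $f_t$, $t=1,\dots,r$, if and only if
\begin{itemize}
\item[(B1)] $\Delta_{xy}f\le0$ whenever $x,y$ lie in the same block, and
\item[(B2)] $\Delta_{xy}f\ge0$ whenever $x,y$ lie in opposite blocks.
\end{itemize}
In that case one can take $f_t-f/r$ to depend only on the sign vectors and on an upper bound $M$ for all $|\Delta_{xy}f|$.
\end{prop}

\begin{proof}
Necessity follows by adding the inequalities of the summands. Conversely, put
\[
c^t_{xy}=\frac1r\sum_{u=1}^r\tau^u_x\tau^u_y-\tau^t_x\tau^t_y,\qquad
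f_t(S)=\frac{f(S)}r+M\sum_{\{x,y\}\subseteq S}c^t_{xy}.
\]
Then $\sum_tf_t=f$. If $x,y$ lie in the same block or in opposite blocks, then $c^t_{xy}=0$, and (B1) or (B2) gives $\tau^t_x\tau^t_y\Delta_{xy}f_t\le0$. Otherwise $\tau^t_x\tau^t_yc^t_{xy}\le-2/r$, and so $\tau^t_x\tau^t_y\Delta_{xy}f_t\le M/r-2M/r\le0$.
\end{proof}

\begin{example}
Let $f(S)$ count the edges inside $S$ in a graph that has a proper coloring with $2^r$ colors. Taking the color classes as blocks shows that $f$ has rank at most $r$. For a balanced complete bipartite graph the rank is one, whereas the elementary rank is $n/2+1$.
\end{example}

\begin{lemma}[Splitting a block]\label{lem:split}
Let $f$ be non-negative and monotone and satisfy (B1). If $X_1,\dots,X_t$ are subsets of one block and $Z\subseteq V$, then $f(Z\cup X_1\cup\dots\cup X_t)\le\sum_if(Z\cup X_i)$.
\end{lemma}

\begin{proof}
On the subsets of the block, $X\mapsto f(Z\cup X)$ is non-negative and submodular, hence subadditive.
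\end{proof}

\section{Maximization of Monotone Functions}

\begin{problem}
Given a value oracle for a non-negative monotone function $f$ of submodular rank at most $r$, and a matroid $\cM$ on $V$, solve $\max_{S\in\cM}f(S)$. The cardinality constrained problem is the case $\cM=\{S:|S|\le k\}$.
\end{problem}

The approximation ratio of an algorithm is the expected value of its output divided by the optimum, in the worst case over $f$. General matroids are given by an independence oracle. In this section we number the blocks $V_1,\dots,V_q$. The following parameter governs the cardinality constrained problem.

\begin{defn}\label{def:p}
Let $q\le k\le n$ and $Q\ge n^{2q}$. We let $p=p(n,k,Q)$ be the largest number in $[k/n,1]$ with $(pn/k)^{pk}\le Q$. We also put
\[
\kappa=\lfloor k/q\rfloor\ge \frac{k}{2q},\qquad \Lambda=1+\frac{\ln(1/p)}{\ln(2pn/k)}\le\log_2(2/p).
\]
\end{defn}

Roughly, $p$ is the largest fraction of a hidden $k$-set that one of $Q$ guesses of size $k$ can contain. Note that $p\ge\max\{1/k,k/n\}$, since $n/k^2\le Q$.

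\subsection{Cardinality Constraints}

Our algorithms guess a fraction of the optimum in all blocks but one, and leave the last block to \textsc{Greedy}. Started from an independent set $R$, \textsc{Greedy} repeatedly adds an element of largest marginal value among those that keep the set independent, until it reaches a basis. It makes at most $n^2$ queries, all to feasible sets. The next lemma adapts the analysis of \cite{FNW}. Note that \textsc{Greedy} is not told the blocks.

\begin{lemma}[Completing one block]\label{lem:greedy}
Let $G$ be the output of \textsc{Greedy} started from $R$. If $X$ is a subset of one block and $R\cup X$ is independent, then $f(G)\ge\frac12f(R\cup X)$.
\end{lemma}

\begin{proof}
Let $G_0=R$ and $G_i=G_{i-1}\cup\{e_i\}$ be the successive sets, and let $X_0=X\setminus R$. We construct $X_i\subseteq X_{i-1}$, disjoint from $G_i$, with $G_i\cup X_i$ independent. If $X_i=X_{i-1}$ has these properties, we keep it. Otherwise we delete one element $x_i$. This is $e_i$ if $e_i\in X_{i-1}$, and otherwise an element of $X_{i-1}$ on the unique circuit in $G_i\cup X_{i-1}$. The element $x_i$ was available at step $i$. By monotonicity, (B1) and the greedy choice,
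\[
f(G_{i-1}\cup X_{i-1})-f(G_i\cup X_i)\le\Delta(x_i|G_{i-1}\cup X_i)\le\Delta(x_i|G_{i-1})\le f(G_i)-f(G_{i-1}).
\]
If nothing is deleted, the left side is non-positive, so the outer inequality still holds. The last $X_i$ is empty because $G$ is a basis. Summing gives $f(R\cup X)-f(G)\le f(G)$.
\end{proof}

A family of independent sets is a \emph{$t$-cover} of a matroid if every independent set is contained in the union of at most $t$ of its members.

\begin{lemma}\label{lem:cover}
The matroid $\{S:|S|\le k\}$ has an explicit $O(1/p)$-cover by at most $nQ^{1/(9q)}$ sets, each of size at most $\kappa$.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor pk/(9q)\rfloor$. If $\ell<k^2/n$, then $p\le18q\max\{1/k,k/n\}$. In this case we partition $V$ into $\lceil n/\kappa\rceil$ sets of size at most $\kappa$. They form a $\min\{k,\lceil n/\kappa\rceil\}$-cover, as required.

Now assume that $z=n\ell/k^2\ge1$. Then $1\le\ell\le\kappa$. Let $c=\lfloor\kappa/\ell\rfloor\ge k/(2q\ell)$ and $t=\lceil k/\ell\rceil=O(1/p)$. Partition $V$ into $\lceil n/c\rceil$ cells of size at most $c$. Distribute the cells into $t$ groups, each with at most
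\[
\lceil n/(ct)\rceil\le2qz\ell+1\le3qz\ell
\]
cells. Our family consists of all unions of at most $\ell$ cells from a single group. A feasible set that meets $k_i$ cells of group $i$ is covered by $\sum_i\lceil k_i/\ell\rceil\le2t$ members. The number of members is at most
\[
t(3eqz)^\ell\le n(9qz)^\ell\le n(pn/k)^{pk/(9q)}\le nQ^{1/(9q)}.\qedhere
\]
\end{proof}

The algorithm \textsc{Seeded Greedy} runs \textsc{Greedy} from every union of $q-1$ members of this cover and returns the best result.

\begin{theorem}[Guarantee for \textsc{Seeded Greedy}]\label{thm:card}
Let $q\le k\le n$ and $Q\ge n^{2q}$. For non-negative monotone functions of submodular rank at most $r$, \textsc{Seeded Greedy} has approximation ratio $\Omega(p^{q-1})$ under the constraint $|S|\le k$. It is deterministic, does not use the sign vectors, and makes at most $Q$ queries, all to feasible sets.
\end{theorem}

\begin{proof}
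The number of queries is at most $(nQ^{1/(9q)})^{q-1}n^2\le n^{q+1}Q^{1/9}\le Q$.

Let $O$ be optimal, and let the family be a $t$-cover with $t=O(1/p)$. For each $j<q$, cover $O\cap V_j$ by $t$ members. Split $O\cap V_q$ into at most $2q$ sets of size at most $\kappa$. Now apply Lemma~\ref{lem:split} to each block in turn. We obtain members $F_1,\dots,F_{q-1}$ and a set $X\subseteq O\cap V_q$ with $|X|\le\kappa$ such that
\[
f\Big(X\cup\bigcup_{j<q}(O\cap V_j\cap F_j)\Big)\ge\frac{f(O)}{2q\,t^{q-1}}.
\]
With $R=F_1\cup\dots\cup F_{q-1}$ we have $|R\cup X|\le k$. The claim follows from monotonicity and Lemma~\ref{lem:greedy}.
\end{proof}

\subsection{Matroid Constraints}

In a general matroid, a guess for one block may obstruct the optimum in the others. We avoid this by splitting each guess at random and contracting one part before the next guess. We use the multiple exchange theorem \cite{Greene}: if $A,B$ are bases and $A'\subseteq A$, then there is $B'\subseteq B$ such that $(A\setminus A')\cup B'$ and $(B\setminus B')\cup A'$ are both bases. It has the following standard consequence; compare \cite{GM}.

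\begin{lemma}\label{lem:exchange}
Let $A$ and $Y$ be independent sets, and let $A_1,\dots,A_q$ partition $A$. Then there is a partition $Y_1,\dots,Y_q$ of $Y$ such that every $A_i\cup(Y\setminus Y_i)$ is independent. Parts may be empty.
\end{lemma}

\begin{proof}
Extend $A$ and $Y$ to bases $A^0$ and $B$. For $i=1,\dots,q$, choose $D_i\subseteq B$ such that $A^i=(A^{i-1}\setminus A_i)\cup D_i$ and $(B\setminus D_i)\cup A_i$ are bases. Comparing cardinalities gives $|D_i|=|A_i|$, so $D_i$ is disjoint from $A^{i-1}\setminus A_i$. Inductively, $D_1,\dots,D_i,A_{i+1},\dots,A_q$ are disjoint subsets of $A^i$. Set $Y_i=Y\cap D_i$, and add the remaining elements of $Y$ to $Y_1$.
\end{proof}

\begin{theorem}[Guarantee for matroids]\label{thm:matroid}
Let $1\le\ell\le n$ be an integer. There is a randomized algorithm that runs in time $(n+1)^{O(\ell)}$ and maximizes non-negative monotone functions of submodular rank at most $r$ over any matroid, with approximation ratio $\Omega((\ell/n)^{(q-1)/2})$. It does not use the sign vectors.
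\end{theorem}

\begin{proof}
Let $t=\lceil\sqrt{n/\ell}\,\rceil$. In any matroid on at most $n$ elements, choose a basis $B_1$, delete it, choose a basis $B_2$ of what remains, and continue up to $B_t$. The leftover elements have rank at most $|B_t|\le n/t\le t\ell$. Hence $B_1,\dots,B_t$ and the independent sets of size at most $\ell$ form a $2t$-cover. For $R\in\cM$, let $\cF(R)$ be this cover for the contraction $\cM/R$.

The algorithm builds a tree of independent sets, with root $\emptyset$ at level $1$. At a node $R$ of level $j<q$, it splits each $F\in\cF(R)$ into $F_1,\dots,F_q$, placing the elements independently and uniformly. All the sets $R\cup F_i$ become children of $R$. It runs \textsc{Greedy} from each node of level $q$ and returns the best result. The tree has $(n+1)^{O(\ell)}$ nodes.

Define
\[
\val_j(R)=\max\{f(R\cup X):X\subseteq V_j\cup\dots\cup V_q,\ R\cup X\in\cM\}.
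\]
Then $\val_1(\emptyset)$ is the optimum, and \textsc{Greedy} obtains at least $\val_q(R)/2$ from $R$. So it suffices to show that, for each $R\in\cM$ and $j<q$, some $F\in\cF(R)$ satisfies
\begin{equation}\label{eq:step}
\mathbb E\max_i\val_{j+1}(R\cup F_i)\ge\frac{\val_j(R)}{2t\,q^q}.
\end{equation}

Let $X$ attain $\val_j(R)$, with $X\cap R=\emptyset$, and let $Y=X\setminus V_j$. By Lemma~\ref{lem:split}, there is $F\in\cF(R)$ such that $P=X\cap V_j\cap F$ satisfies $f(R\cup P\cup Y)\ge\val_j(R)/(2t)$. Condition on the sets $A_i=F_i\setminus P$. Both $F\setminus P$ and $Y$ are independent in $\cM/(R\cup P)$. Let $Y_1,\dots,Y_q$ be the partition of $Y$ given by Lemma~\ref{lem:exchange} in this matroid.

The set $Y$ meets at most $q-1$ blocks. Applying Lemma~\ref{lem:split} to each of them gives $Y'\subseteq Y$ that meets at most $q-1$ of the parts $Y_i$ and satisfies
\[
f(R\cup P\cup Y')\ge q^{-(q-1)}f(R\cup P\cup Y).
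\]
Choose $i$ with $Y'\cap Y_i=\emptyset$. Then $R\cup F_i\cup Y'$ is independent, and hence
\[
\val_{j+1}(R\cup F_i)\ge f(R\cup(P\cap F_i)\cup Y').
\]
Both $i$ and $Y'$ are determined by the conditioning, under which $P\cap F_1,\dots,P\cap F_q$ are identically distributed. By Lemma~\ref{lem:split}, the right side therefore has conditional expectation at least $f(R\cup P\cup Y')/q$. This proves \eqref{eq:step}.
\end{proof}

\subsection{Planted Products}\label{sec:planted}

We now construct the hard functions. Fix subsets $O_j\subseteq V_j$, and let $O=\bigcup_jO_j$. For $S\subseteq V$ put
\[
a_j=|S\cap O_j|,\qquad b_j=|S\cap(V_j\setminus O_j)|,\qquad s_j=a_j+b_j.
\]
A function $m(a,b)$ defines a set function $m_j=m(a_j,b_j)$ on each block.

\begin{defn}
A \emph{gadget} consists of functions $m(a,b)$, $U(a,b)$ and $L(s)=L(0)+\beta s$, with $\beta\ge0$, that have the following properties on each block. We write $L_j=L(s_j)$.
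\begin{itemize}
\item[(G1)] We have $0\le m_j\le\min\{a_j,L_j\}$. Adding an element of $O_j$ increases $m_j$ by an amount in $[0,1]$. Adding any other element increases it by an amount in $[0,\beta]$.
\item[(G2)] Both $U_j$ and $U_j-m_j$ are non-negative, monotone and submodular.
\end{itemize}
\end{defn}

\begin{prop}[Planted product]\label{prop:product}
For any gadget and any number of blocks, the function
\begin{equation}\label{eq:product}
\Phi(S)=\prod_ja_j-\prod_jm_j+\sum_jU_j\prod_{i\ne j}L_i
\end{equation}
is non-negative and monotone, and $\Phi(O)\ge\prod_j|O_j|$. Moreover, $\Delta_{xy}\Phi\le0$ if $x,y$ lie in the same block, and $\Delta_{xy}\Phi\ge0$ if they lie in different blocks. In particular, with $2^r$ blocks, $\Phi$ has submodular rank at most $r$.
\end{prop}

\begin{proof}
We have $U_1\prod_{i\ne1}L_i\ge\prod_jm_j$, so $\Phi\ge\prod_ja_j\ge0$.

Fix $S$ outside $V_j$, and put $\mu=\prod_{i\ne j}m_i$ and $\nu=\prod_{i\ne j}L_i\ge\mu$. As a function of $S\cap V_j$,
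\[
\Phi=c_1a_j+(\nu-\mu)U_j+\mu(U_j-m_j)+c_2L_j
\]
for constants $c_1,c_2\ge0$. This is monotone and submodular.

Now let $x\in V_i$ and $y\in V_j$ with $i\ne j$. Write $\partial$ for the increment caused by $x$ in block $i$, or by $y$ in block $j$. Write $\prod'$ for a product over the other blocks. Dropping non-negative terms gives
\[
\Delta_{xy}\Phi\ge\partial a_i\,\partial a_j{\prod}'a_l-\partial m_i\,\partial m_j{\prod}'m_l+\beta(\partial U_i+\partial U_j){\prod}'L_l.
\]
If $x,y\in O$, the first term is at least the subtracted term, by (G1). Otherwise we may assume that $y\notin O$. Then $\partial m_j\le\beta$ by (G1), and $\partial m_i\le\partial U_i$ by (G2). So the last term is at least the subtracted term. The rank bound follows from Proposition~\ref{prop:blocks}.
\end{proof}

The first product in \eqref{eq:product} rewards finding $O$. The second cancels it on all sets that meet $O$ in few elements. The sum restores submodularity within the blocks, and is small on feasible sets.

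\begin{example}[Simple gadget]\label{ex:simple}
For $\ell>0$, take $L=\ell$, $m=\min\{a,\ell\}$ and $U=b+m$. Functions like this $U$ appear in \cite{GHIM,SF}. With $q$ blocks, $\Phi(S)=\ell^{q-1}|S|$ whenever all $a_j\le\ell$.
\end{example}

The simple gadget hides $O$ only from small queries, since a large set meets $O$ in more than $\ell$ elements. We need a threshold that grows with $b$. Its growth creates a violation of submodularity, which we spread over $N$ scales and then repair by a concave function of $a+b$. Smoothing over many scales is an idea that we take from \cite{Vondrak}.

\begin{lemma}[Smooth gadget]\label{lem:smooth}
Suppose that all $|O_j|\le k$. Let $0<\theta\le1$, and let $N\ge1$ be an integer. There are a gadget with $L(s)=2\theta(k+s)$ and a function $u$ with
\[
0\le u(s)\le\Big(24+\frac{12\ln(1/\theta)}N\Big)s,
\]
such that $m(a,b)=a$ and $U(a,b)=a+b+u(a+b)$ whenever $a\le\theta(k+2^{1-N}b)$. The function $u$ depends only on $k$, $\theta$ and $N$.
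\end{lemma}

\begin{proof}
For $a\ge0$ and $y>0$, let $\psi(a,y)=a$ if $a\le y$, and $\psi(a,y)=2y-y^2/a$ if $a\ge y$. Then $0\le\psi\le\min\{a,2y\}$. The function $\psi$ is continuously differentiable, and for $a>0$,
\[
\psi_a=\min\{1,y^2/a^2\},\qquad\psi_y=2\max\{0,1-y/a\}.
\]
So $\psi$ is non-decreasing and concave in each variable. Define
\[
m(a,b)=\frac1N\sum_{i=0}^{N-1}\psi(a,y_i),\qquad y_i=\theta(k+2^{-i}b).
\]
This satisfies (G1) with $\beta=2\theta$, and it is concave in each of $a$ and $b$.

We next bound the mixed derivative. The derivative of $\psi_a$ in $y$ is $2y/a^2\le2/a$ for $y<a$, and zero for $y>a$. If $y_i<a$, then $\theta2^{-i}/a<1/\max\{k,b\}$. Summing a geometric series gives, almost everywhere,
\[
\frac{\partial^2m}{\partial a\,\partial b}\le\frac1N\sum_{i:\,y_i<a}\frac{2\theta2^{-i}}a\le\frac4{N\max\{k,b\}}.
\]
Take integers $a,b\geq0$ with $a+1\le k$, and put $s=a+b$. We have $k+s\le3\max\{k,b\}$. Integrating over $[a,a+1]\times[b,b+1]$ shows that the mixed second difference of $m$ at $(a,b)$ is at most $12/(N(k+s))$. It is zero if $s\ge s^*=2^{N-1}k/\theta$, because then every $y_i\ge\theta2^{1-N}s\ge k$ on this square.

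Define $u$ on the non-negative integers by
\[
u(0)=0,\qquad u(s+1)-u(s)=\sum_{s\le i<s^*}\frac{12}{N(k+i)},
\]
and let $U(a,b)=u(a+b)+b+m(a,b)$. The function $u$ is non-decreasing and concave. Its second difference at $s<s^*$ is $-12/(N(k+s))$, which offsets the mixed second difference of $m$. Hence $U$ and $U-m=u(a+b)+b$ satisfy (G2). Finally, $u(s)\le u(1)s$ and
\[
u(1)\le\frac{12}N\Big(1+\ln\Big(1+\frac{2^{N-1}}\theta\Big)\Big)\le24+\frac{12\ln(1/\theta)}N.
\]
If $a\le y_{N-1}$, then $m(a,b)=a$, and the formula for $U$ follows.
\end{proof}

\subsection{Lower Bound}

Suppose that the $O_j$ are independent, uniformly random subsets of the $V_j$ of given sizes, with $|O_j|\le\delta|V_j|$. A fixed set of $i$ elements lies in $O$ with probability at most $\delta^i$. A union bound with $i=\lceil t\rceil$ shows that, for any fixed $S$ and any $t>0$ with $t\ge e\delta|S|$,
\begin{equation}\label{eq:tail}
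\Pr(|S\cap O|\ge t)\le\binom{|S|}i\delta^i\le\Big(\frac{e\delta|S|}t\Big)^t.
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $q\le k\le n$ and $Q\ge n^{2q}$. Any randomized algorithm that makes at most $Q$ queries has approximation ratio $O(\Lambda p^{q-1})$ for maximizing normalized monotone functions of submodular rank at most $r$ subject to $|S|\le k$. If it queries only feasible sets, its ratio is $O(p^{q-1})$. Both bounds hold even if the algorithm is given the sign vectors and may query the summands of a decomposition.
\end{theorem}

\begin{proof}
Put $\theta=6qp$. If $\theta\ge1$ the bounds are trivial. Otherwise $p<1$, and so $(pn/k)^{pk}=Q$. Fix $q$ blocks of size at least $\lfloor n/q\rfloor$, and choose the $O_j$ at random with $|O_j|=\kappa$. Then $O$ is feasible, and \eqref{eq:tail} applies with $\delta=2k/n$.

Let $N=1+\lfloor\frac12\log_2(pn/k)\rfloor$, and let $\Phi$ be the planted product of the smooth gadget. It is normalized, and its optimum is at least $\kappa^q$. Call $S$ \emph{typical} if $a_j\le\theta(k+2^{1-N}b_j)$ for all $j$. On typical sets, $\Phi$ agrees with
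\[
\Phi_0(S)=\sum_j(s_j+u(s_j))\prod_{i\ne j}2\theta(k+s_i),
\]
which does not depend on $O$. Since $N\ge\frac13\log_2(2pn/k)$, we have $u(s)=O(\Lambda s)$. Thus
\begin{equation}\label{eq:small}
\Phi_0(S)=O(\Lambda k)\,(4\theta k)^{q-1}=O(\Lambda p^{q-1})\,\kappa^q\qquad\text{for }|S|\le k.
\end{equation}

Fix any $S\subseteq V$. If typicality fails in block $j$, then $a_j\ge t=\theta\max\{k,2^{1-N}s_j\}$, because $a_j\le k$. Here $t\ge6qpk$ and
\[
\frac{e\delta s_j}t\le\frac{2e}{6q}\cdot2^{N-1}\cdot\frac k{pn}\le\Big(\frac k{pn}\Big)^{1/2}.
\]
By \eqref{eq:tail}, applied to $S\cap V_j$, this failure has probability at most $(k/(pn))^{3qpk}=Q^{-3q}$.

Now fix the random bits of the algorithm, and answer its queries according to $\Phi_0$. The queries and the output form a list of at most $Q+1$ sets that does not depend on $O$. The probability that one of them is not typical is at most
\[
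q(Q+1)Q^{-3q}\le2q\,n^{-(q-1)}\le2q\,p^{q-1}.
\]
If all are typical, the algorithm behaves identically on $\Phi$, and its output satisfies \eqref{eq:small}. Its ratio, averaged over $O$ and the random bits, is therefore $O(\Lambda p^{q-1})$. The same bound holds for some fixed $O$.

For feasible queries, use the simple gadget with $\ell=\theta k$. If $|S|\le k$, then \eqref{eq:tail} gives $\Pr(a_j>\ell)\le(k/(pn))^{6qpk}=Q^{-6q}$. The function $\Phi_0(S)=\ell^{q-1}|S|$ is $O(p^{q-1})\kappa^q$ on feasible sets, and the same argument applies.

In both cases the instances differ only by a permutation of $V$, so one bound $M$ in Proposition~\ref{prop:blocks} serves for all of them. Each summand is then $\Phi/r$ plus a function that does not depend on $O$. A query to a summand is thus equivalent to a query to $\Phi$.
\end{proof}

\begin{cor}[Optimal exponent]\label{cor:main}
Consider non-negative monotone functions of submodular rank at most $r$.
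\begin{enumerate}
\item Let $n^{2q}\le Q\le2^n$ and $\varepsilon=\sqrt{(\ln Q)/n}$. The best ratio that $Q$ queries can guarantee for all cardinality bounds is $\Omega(\varepsilon^{q-1})$ and $O(\varepsilon^{q-1}\log(2/\varepsilon))$. For algorithms that query only feasible sets it is $\Theta(\varepsilon^{q-1})$. In particular, a constant ratio needs $2^{\Omega(n)}$ queries.
\item With polynomially many queries, the best ratio is $n^{-(q-1)/2}$ up to logarithmic factors, both for cardinality constraints and for matroid constraints.
\item Fix $c\ge2q$ and $0<\eta<1/2$. With $Q=n^c$ queries and $q\le k\le n^{1/2-\eta}$, the best ratio is $\Theta(k^{-(q-1)})$, with constants that also depend on $c$ and $\eta$.
\end{enumerate}
\end{cor}

\begin{proof}
For $k<q$, exhaustive search is exact. For $k\ge q$ we have $p\ge\varepsilon$, since either $\varepsilon<k/n$ or $\varepsilon k\ln(\varepsilon n/k)\le\varepsilon^2n=\ln Q$. For $k=\lceil\sqrt{n\ln Q}\,\rceil$, which lies in $[q,n]$, we have $p\le ek/n=O(\varepsilon)$, since $ek^2/n>\ln Q$. Theorems~\ref{thm:card} and~\ref{thm:lower} now give the first statement. Together with Theorem~\ref{thm:matroid} for $\ell=1$, it gives the second. In the third, $pn/k\ge n/k^2\ge n^{2\eta}$. Hence $1\le pk\le c/(2\eta)$ and $\Lambda=O(1/\eta)$.
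\end{proof}

\begin{remark}[Chromatic number]
The \emph{supermodular dependency graph} \cite{FI} joins $x$ and $y$ if $\Delta_{xy}f(S)>0$ for some $S$. Condition (B1) says that the blocks form a proper coloring of this graph. Our algorithms use only (B1), and no proof in this section needs $q$ to be a power of two. So, for every fixed $q\ge2$, the same ratios are optimal for monotone functions with a $q$-colorable dependency graph. In contrast, bounded \emph{degree} of this graph permits a constant ratio \cite{FeI}.
\end{remark}

\begin{remark}[Densest subgraph]
The bipartite densest $k$-subgraph problem has rank one. Our polynomial-time loss of about $\min\{k,n/k\}$ per guessed block parallels the elementary algorithms for that problem \cite{FKP}. For graphs, the resulting factor $\sqrt n$ can be improved to $n^{1/4+\epsilon}$ \cite{BCCFV}. Corollary~\ref{cor:main} shows that no such improvement of the exponent holds for all functions of rank one.
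\end{remark}

\section{Minimization of Ratios of Set Functions}

\begin{problem}\label{prob:ratio}
Let $f$ and $g$ be normalized, positive and monotone. Let $f$ be submodular, and let $g$ have submodular rank at most $r$, with given sign vectors. Given value oracles, solve $\min_{S\ne\emptyset}f(S)/g(S)$.
\end{problem}

When $g$ is also submodular, the best approximation factor is $\sqrt n$ up to lower-order factors \cite{BIWB,SF}. The guarantees of \cite{SSM} for ratios are stated in terms of elementary rank and curvature. We make no assumption on curvature. In this section $\Delta$ refers to $g$.

\subsection{Denominators of Bounded Rank}

Condition (B2) was of no help for maximization. For ratios it is, and it lets us treat two opposite blocks as one.

\begin{lemma}[Opposite blocks]\label{lem:opposite}
Let $g$ be monotone and satisfy (B1) and (B2). Let $Z\subseteq V$ be linearly ordered. For each $e\in Z$, let $W_e$ be a subset of the block opposite to that of $e$, containing all earlier elements of $Z$ in that block. Write $W_I=\bigcup_{e\in I}W_e$. Then, for all $S\subseteq V$,
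\[
\Delta(Z|S)\le\sum_I\Delta(I|S\cup W_I),
\]
where $I$ ranges over the non-empty subsets of $Z$ with at most one element in each pair of opposite blocks.
\end{lemma}

\begin{proof}
We use induction on the number of pairs that meet $Z$. The case $Z=\emptyset$ is trivial. Let $Z''$ be the part of $Z$ in one such pair, and let $Z'=Z\setminus Z''$. Add the elements of $Z''$ to $S\cup Z'$ in order, and consider the increment of an element $e$. By (B1), it does not decrease if we omit the previously added elements in the block of $e$. By (B2), it does not decrease if we then add $W_e$. Hence
\[
\Delta(Z|S)\le\Delta(Z'|S)+\sum_{e\in Z''}\Delta(e|S\cup Z'\cup W_e).
\]
With $S_e=S\cup W_e\cup\{e\}$, monotonicity gives
\[
\Delta(e|S\cup Z'\cup W_e)\le\Delta(e|S\cup W_e)+\Delta(Z'|S_e).
\]
Apply the induction hypothesis to $\Delta(Z'|S)$ and to each $\Delta(Z'|S_e)$. Monotonicity also gives $\Delta(I|S_e\cup W_I)\le\Delta(I\cup\{e\}|S\cup W_{I\cup\{e\}})$. Each term of the claimed sum now occurs exactly once.
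\end{proof}

\begin{theorem}[Guarantee for ratios]\label{thm:ratio}
There is a deterministic polynomial-time algorithm for Problem~\ref{prob:ratio} with approximation factor $O(n^{h/(h+1)}\log n)$.
\end{theorem}

\begin{proof}
Let $O$ be optimal. Some $e\in O$ has $f(\{e\})\le f(O)\le nf(\{e\})$. By trying $O(n\log n)$ scalings of $f$ and keeping the best result, we may assume that $1/2\le f(O)\le1$. Put
\[
d=\lceil n^{1/(h+1)}/\log_2n\rceil,\qquad T=\lfloor\log_2d\rfloor+1,\qquad\lambda=\lceil n/d\rceil.
\]

\emph{A chain of cheap sets.} For $t=0,\dots,T$, compute a minimizer $C_t$ of the submodular function $f(C)-2^t|C|/d$. This takes polynomial time \cite{Schrijver}. Comparing $C_t$ with $\emptyset$ and with $C_t\cup O$ gives
\[
f(C_t)\le2^t\lambda,\qquad|O\setminus C_t|\le2^{-t}d.
\]
The sets $K_t=C_0\cup\dots\cup C_t$ satisfy $f(K_t)\le2^{t+1}\lambda$, and $O\subseteq K_T$.

\emph{A greedy phase.} For each pair of opposite blocks, select either the empty set or a set $K_t\cap V_v$, where $V_v$ is in the pair and $1\le t\le T$. Let $\cW$ be the family of unions of these $h$ selections. It has $w\le(2T+1)^h$ members. For $W\in\cW$, let $t(W)$ be the least $t\ge0$ with $W\subseteq K_t$. Define
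\[
\Psi(S)=\sum_{W\in\cW}2^{-t(W)}g(S\cup W).
\]
Let $S_0=K_0$. For $i=1,\dots,\lambda$, let $S_i=S_{i-1}\cup I$, where $I$ maximizes $\Psi(S_{i-1}\cup I)$ subject to $|I|\le h$ and $f(I)\le1$. The algorithm returns the best set among the singletons and the non-empty sets $S_\lambda\cup W$, for $W\in\cW$.

\emph{Analysis.} Let $D$ be the value of $g/f$ at the returned set. We have $f(S_\lambda)\le2\lambda$ and $f(S_\lambda\cup W)\le4\cdot2^{t(W)}\lambda$. Hence $g(S_\lambda)\le2\lambda D$ and $\Psi(S_\lambda)\le4w\lambda D$. So some step $i$ increases $\Psi$ by at most $4wD$. Put $S=S_{i-1}$. Every $I\subseteq O$ with $|I|\le h$ was available at this step, and therefore
\begin{equation}\label{eq:gain}
\Delta(I|S\cup W)\le4wD\cdot2^{t(W)}\qquad\text{for all }W\in\cW.
\end{equation}

Let $Z=O\setminus K_0$, so that $|Z|\le d$. For $e\in Z$, let $t(e)$ be the least $t$ with $e\in K_t$. At most $2^{1-t}d$ elements have $t(e)=t$, and so $\sum_{e\in Z}2^{t(e)}\le2Td$. Order $Z$ by $t(e)$, and let $W_e$ be the intersection of $K_{t(e)}$ with the block opposite to that of $e$. Then Lemma~\ref{lem:opposite} applies.

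Each set $I$ in that lemma has $|I|\le h$, $W_I\in\cW$ and $t(W_I)\le\max_{e\in I}t(e)$. Each $e\in Z$ belongs to at most $d^{h-1}$ such sets. By \eqref{eq:gain},
\[
g(O)\le g(S)+\Delta(Z|S)\le2\lambda D+4wD\,d^{h-1}\sum_{e\in Z}2^{t(e)}\le D(2\lambda+8wTd^h).
\]
Both $\lambda$ and $wTd^h$ are $O(n^{h/(h+1)}\log n)$, and $g(O)/f(O)\le2g(O)$.
\end{proof}

\subsection{Lower Bound}

For $r=1$, the next proof reduces to the standard construction for cardinality constrained submodular minimization \cite{SF}.

\begin{theorem}[Lower bound for ratios]\label{thm:ratiolower}
For any randomized algorithm that makes at most $Q\ge2$ queries, there is an instance of Problem~\ref{prob:ratio} on which, with probability at least $3/4$, its output is worse than the optimum by a factor $\Omega((n/\log Q)^{h/(h+1)})$.
\end{theorem}

\begin{proof}
Put
\[
\ell=\lceil\log_2(4Q+4)\rceil,\qquad\gamma=\Big\lfloor\Big(\frac n{11h\ell}\Big)^{1/(h+1)}\Big\rfloor,\qquad\lambda=\gamma^h\ell.
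\]
The claim is trivial if $\gamma=0$, so assume that $\gamma\ge1$. Partition $V$ into $h$ blocks of size at least $\lfloor n/h\rfloor$, indexed by the $v\in\{\pm1\}^r$ with $v_1=1$. Their opposite blocks are empty. Choose random subsets $O_j$ of size $\gamma\ell$. Let $\Phi$ be the planted product of the simple gadget on these $h$ blocks, and define
\[
f(S)=\min\{\lambda,\ |S\setminus O|+\min\{|S\cap O|,\ell\}\},\qquad g(S)=\min\{\ell^{h-1}\lambda,\ \Phi(S)\}.
\]
Both functions are normalized, positive and monotone. Truncating a monotone submodular function preserves submodularity. Hence $f$ is submodular and $g$ satisfies (B1). Condition (B2) is vacuous, so $g$ has rank at most $r$. Since $\Phi(O)\ge(\gamma\ell)^h=\ell^{h-1}\lambda$ and $f(O)=\ell$, we have
\[
f(O)/g(O)=\gamma^{-h}\ell^{1-h}.
\]

For each $S$, fix a subset $S'$ of size $\min\{|S|,\lambda\}$, independently of $O$. If $|S'\cap O|\le\ell$, then Example~\ref{ex:simple} and monotonicity give
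\[
f(S)=\min\{|S|,\lambda\},\qquad g(S)=\ell^{h-1}\min\{|S|,\lambda\}.
\]
We apply \eqref{eq:tail} with $\delta=2h\gamma\ell/n$. Since $e\delta\lambda/\ell\le2e/11<1/2$, the condition $|S'\cap O|\le\ell$ fails with probability at most $2^{-\ell}\le1/(4Q+4)$.

As in Theorem~\ref{thm:lower}, fix the random bits and answer all queries by the last two formulas. With probability at least $3/4$, these formulas are correct on all queries and on the output. The output then has ratio $\ell^{1-h}$, which is $\gamma^h$ times that of $O$. Averaging gives a fixed $O$ with the same property.
\end{proof}

Table~\ref{tab:compare} compares our results with prior work.

\begin{table}[ht]
\centering\small
\caption{Guarantees with polynomially many queries for monotone functions, where $r$ is fixed, $q=2^r$ and $h=2^{r-1}$. A tilde hides logarithmic factors. In the last two rows, $f$ is submodular, the function class refers to $g$, and the assumptions of Problem~\ref{prob:ratio} apply.}
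\label{tab:compare}
\medskip
\begin{tabular}{llll}
\toprule
Problem & Function class & Guarantee & Ref.\\
\midrule
Max., matroid & Submodular & $1-e^{-1}$ & \cite{CCPV}\\
Max., matroid & Elementary rank $r+1$ & $1-e^{-1}$ & \cite{SSM}\\
Max., matroid or cardinality & Rank $r$ & $\tilde\Theta(n^{-(q-1)/2})$ & Cor.~\ref{cor:main}\\
Max., cardinality, feasible queries & Rank $r$ & $\Theta(((\log n)/n)^{(q-1)/2})$ & Cor.~\ref{cor:main}\\
\midrule
Min.\ $f/g$ & Submodular & $\tilde\Theta(n^{1/2})$ & \cite{BIWB,SF}\\
Min.\ $f/g$ & Rank $r$ & $\tilde\Theta(n^{h/(h+1)})$ & Thms.~\ref{thm:ratio}, \ref{thm:ratiolower}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We determined the approximation exponents of two monotone optimization problems as functions of the submodular rank. For maximization, the elementary rank and the rank behave very differently. Raising the elementary rank costs time and preserves the ratio. Raising the rank from $r$ to $r+1$ costs a further factor of about $n^{2^{r-1}}$ in the ratio, which no polynomial number of queries can recover.

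We do not know whether the factor $\Lambda$ in Theorem~\ref{thm:lower} is necessary. If it is, then infeasible queries are strictly more useful than feasible ones. For ratios, we have not determined the exponent when the sign vectors are unknown, when the numerator is modular, or when the numerator only has bounded rank. It would also be interesting to obtain our lower bounds for explicitly represented functions under a standard complexity assumption.

\begin{thebibliography}{99}\small
\bibitem{BB} W.~Bai and J.~Bilmes. Greed is still good: Maximizing monotone submodular+supermodular functions. In \emph{ICML}, 2018.
\bibitem{BIWB} W.~Bai, R.~Iyer, K.~Wei, and J.~Bilmes. Algorithms for optimizing the ratio of submodular functions. In \emph{ICML}, 2016.
\bibitem{BCCFV} A.~Bhaskara, M.~Charikar, E.~Chlamtac, U.~Feige, and A.~Vijayaraghavan. Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph. In \emph{STOC}, 2010.
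\bibitem{Bian} A.~A. Bian, J.~M. Buhmann, A.~Krause, and S.~Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. In \emph{ICML}, 2017.
\bibitem{CCPV} G.~C\u{a}linescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem{DK} A.~Das and D.~Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In \emph{ICML}, 2011.
\bibitem{FI} U.~Feige and R.~Izsak. Welfare maximization and the supermodular degree. In \emph{ITCS}, 2013.
\bibitem{FKP} U.~Feige, G.~Kortsarz, and D.~Peleg. The dense $k$-subgraph problem. \emph{Algorithmica}, 29, 2001.
\bibitem{FeI} M.~Feldman and R.~Izsak. Constrained monotone function maximization and the supermodular degree. In \emph{APPROX}, 2014.
\bibitem{FNW} M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey. An analysis of approximations for maximizing submodular set functions--II. \emph{Math. Programming Study}, 8, 1978.
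\bibitem{GHIM} M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata, and V.~Mirrokni. Approximating submodular functions everywhere. In \emph{SODA}, 2009.
\bibitem{Greene} C.~Greene. A multiple exchange property for bases. \emph{Proc. Amer. Math. Soc.}, 39, 1973.
\bibitem{GM} C.~Greene and T.~L. Magnanti. Some abstract pivot algorithms. \emph{SIAM J. Appl. Math.}, 29, 1975.
\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions--I. \emph{Math. Programming}, 14, 1978.
\bibitem{Schrijver} A.~Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{J. Combin. Theory Ser. B}, 80, 2000.
\bibitem{SSM} R.~Sonthalia, A.~Seigal, and G.~Mont\'ufar. Supermodular rank: Set function decomposition and optimization. arXiv:2305.14632, 2023.
\bibitem{SF} Z.~Svitkina and L.~Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM J. Comput.}, 40, 2011.
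\bibitem{Vondrak} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.}, 42, 2013.
\end{thebibliography}

\end{document}
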